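# Budgeted Overexposure Beyond Trees: Exact Thresholds on Lifts under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The budgeted overexposure problem asks for at most $k$ seeds that maximize the number of accepting nodes reached minus the number of rejecting nodes reached. Irfan, Hancock, and Friel gave a dynamic program for trees, and an integer linear program and greedy heuristics for general instances. We determine how far one can go beyond trees. Fix any weighted instance $H$, and consider its $q$-fold lifts with budgets $k\le q$. Let $\alpha>0$ be the best payoff per seed in $H$, and let $\tau$ be the corresponding supremum in the universal covering tree of $H$. A new greedy algorithm earns $\tau k-O(\log k)$ on every such lift. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that the approximation threshold is exactly $\max(\tau,0)/\alpha$, for every $H$. This ratio is 1 precisely when some connected seed set with payoff $\alpha$ per seed spans at most one cycle. Unconditionally, the same criterion decides whether the integer program's additive integrality gap is at most logarithmic or can be linear in $k$.

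## KEYWORDS

Overexposure; Hardness of Approximation; Graph Lifts; Dynamic Programming; Linear Programming

## 1 INTRODUCTION

A café gives free samples to two circles of friends, and both circles tell the same hard-to-please acquaintance. That acquaintance writes only one bad review. A marketer therefore gains by choosing audiences that share their critics. When the pattern of sharing is a tree, the gain is easy to optimize. Cycles offer further savings, provided that we can find them. *How much of the payoff that comes from cycles can an efficient algorithm collect?*

Abebe, Adamic, and Kleinberg (**AAK**) [1] introduced the underlying model. They solved the unbudgeted problem by a minimum cut and showed that, with a budget, even the sign of the optimum is NP-hard to decide. Irfan, Hancock, and Friel (**IHF**) [7] therefore studied special structures. They solved bounded-degree trees by dynamic programming (DP) and gave a 2-approximation for the cost of seeding an unweighted cluster graph. For general instances, they proposed an integer linear program (ILP) and greedy heuristics that look at most one step ahead. Their experiments suggest that performance depends on network structure. We make such a dependence exact.

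The closest lower bound is due to Gandhi and Kortsarz [5] (see also [11]). Under the Small-Set Expansion Hypothesis of Raghavendra and Steurer [13], it shows that the factor 2 for cost is optimal when degrees are unrestricted. It gives no control over the local structure of the hard instances. Our lower bound lets the entire weighted local structure be prescribed, and it is tight for each prescription.

Lee and Manurangsi [9] obtained asymptotically tight Unique Games hardness for 2-CSPs of large bounded degree. Following Trevisan [15], they sparsify a hard instance at random, but they start from a very large gap. We borrow that strategy and replace edge sampling with a variant of the random lifts of Amit and Linial [2].

**Our Contributions.** Let $W$ be the largest number of rejecting nodes at the boundary of one cluster.

1. On every instance, a polynomial-time algorithm comes within $2W(1+\ln k)$ of the best payoff obtainable when shared critics are credited only along a forest (Theorem 3.4).
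2. Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On the $q$-fold lifts of any fixed weighted instance, with $k\le q$, this algorithm asymptotically attains the best possible ratio (Theorem 3.2).
3. We characterize when that ratio is 1, and we show unconditionally that the same condition governs IHF's ILP on these lifts (Theorems 4.1 and 4.3).
4. Under the assumptions in item 2, we derive exact thresholds for bounded degrees. For example, IHF's factor 2 improves to $2-2/\Delta+\varepsilon$ at maximum degree $\Delta$, but not below $2-2/\Delta$ (Theorem 4.2).

## 2 MODELING OVEREXPOSURE AND LOCAL STRUCTURE

In the AAK model, accepting nodes pass the product to all their neighbors and rejecting nodes pass it to no one. A seed thus reaches one cluster of accepting nodes together with its boundary.

We use IHF's bipartite representation. An *instance* is a bipartite graph $G=(V_C,V_R,E)$. Each cluster node $i\in V_C$ has an integer weight $w_i$. Each rejecting node $r\in V_R$ has at least one neighbor and a positive integer weight $c_r$, which counts the critics it represents. Writing $N(\cdot)$ for neighborhoods, the payoff of $S\subseteq V_C$ is

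$$\pi(S)=w(S)-c(N(S)).$$

The goal is to maximize $\pi(S)$ subject to $|S|\le k$. IHF's *cluster graphs* are the case in which every rejecting node has degree two and is viewed as an edge. We put $W=\max_i c(N(i))$ and assume $E\neq\emptyset$.

The *rate* of a nonempty set $S$ is $\pi(S)/|S|$. We call $S$ *connected* if $G[S\cup N(S)]$ is connected. Payoffs add over connected components. The *cycle rank* of a graph is its number of edges, minus its number of nodes, plus its number of components. We write $\mathrm{cyc}(S)$ for the cycle rank of $G[S\cup N(S)]$.

An instance $F$ *lies over* $G$ if there is a map $p:V(F)\to V(G)$ that preserves sides and weights and satisfies two conditions:

- The neighbors of each cluster node $j$ map bijectively onto $N(p(j))$.
- The neighbors of each rejecting node $s$ map injectively into $N(p(s))$.

We call $v$ a *copy* of $p(v)$. The relation is transitive, and we need two special cases.

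A *$q$-lift* of $H$ replaces each node of $H$ by a *fiber* of $q$ copies, and each edge by a perfect matching between the two fibers. We call $H$ the *template*.

An *unfolding* of $H$ is a finite tree $T$ lying over $H$. Its size $|T|\ge1$ is its number of cluster nodes, and $\pi(T)$ is the payoff of seeding all of them. Equivalently, it is a finite connected seed set, with its boundary, in the universal covering tree. Define

$$\alpha(H)=\max_{\emptyset\ne S\subseteq V_C}\frac{\pi(S)}{|S|},\qquad \tau(H)=\sup_{T\text{ unfolding of }H}\frac{\pi(T)}{|T|},\qquad \tau^+=\max(\tau,0).$$

**Example.** Let $H$ have two clusters of weight $w$, both adjacent to $\Delta\ge2$ rejecting nodes of weights $c_1\ge\dots\ge c_\Delta$ with sum $c$. Then $\alpha=w-c/2$. An unfolding of size $j$ has $j-1$ shared rejecting nodes, of which at most $j/2$ are copies of any one node. A long path alternating between the two heaviest is therefore asymptotically best, and $\tau=w-c+(c_1+c_2)/2$. For $w=5$ and weights $(3,2,1)$, we get $\tau/\alpha=3/4$. For $w=2$ and weights $(1,1,1)$, we get $\alpha=1/2$ but $\tau=0$.

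**Modeling Justification.** A template records which kinds of clusters exist and which kinds of critics each one meets. Its lifts are all the ways to wire a large population according to that description. This is a classical notion of local indistinguishability [3]. The condition $k\le q$ ensures that the marketer never runs out of clusters of any kind.

**Hardness Insight.** Every lift contains images of the unfoldings of $H$, and we will see that this makes the rate $\tau$ attainable. A lift may also contain a small, nearly isolated region that offers the rate $\alpha$. We show how to hide such a region so well that the lift cannot be told from one whose small subgraphs are all nearly forests.

## 3 ALGORITHMS AND HARDNESS RESULTS

We first state our complexity assumption. Let $\Gamma$ be a $D$-regular multigraph on $n$ nodes with random-walk matrix $P$, where $\delta n$ is an integer. The problem $\mathrm{SSE}(\eta,\delta)$ is to distinguish two cases:

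- **Yes:** some set $A$ of $\delta n$ nodes has $\mathbf 1_A^\top P\mathbf 1_A\ge(1-\eta)\delta n$.
- **No:** every set $A$ of $\delta n$ nodes has $\mathbf 1_A^\top P\mathbf 1_A\le\eta\delta n$.

**Hypothesis 3.1.** *For every $\eta>0$ there is $\delta>0$ such that $\mathrm{SSE}(\eta,\delta)$ has no randomized polynomial-time algorithm.*

This follows from the Small-Set Expansion Hypothesis [13] together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Necessarily $\delta\le2\eta$. Indeed, once $\delta n\ge2$, a random $A$ has $\mathbb E[\mathbf 1_A^\top P\mathbf 1_A]\ge\delta^2n/2$, so otherwise there are no large No instances.

Our main result is the following.

**Theorem 3.2.** *Fix a template $H$ with $\alpha>0$, and fix $\varepsilon>0$. On $q$-lifts of $H$ with budgets $k\le q$, the budgeted overexposure problem has a polynomial-time $(\tau^+/\alpha-\varepsilon)$-approximation. Under Hypothesis 3.1, it has no randomized polynomial-time $(\tau^+/\alpha+\varepsilon)$-approximation.*

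### 3.1 Unfoldings: Structure and Dynamic Programming

We begin with two properties. The first is the usual level-set argument [10].

**Property 3.1.** *Let $F$ lie over $G$, and let $S$ be a nonempty set of cluster nodes of $F$. Some nonempty subset of $p(S)$ has rate at least that of $S$.*

*Proof.* Let $x_i$ count the copies of $i$ in $S$, and let $L_h=\{i:x_i\ge h\}$ for $h\ge1$. If $r\in N(i)$, distinct copies of $i$ are adjacent to distinct copies of $r$. Hence

$$\pi(S)\le\sum_i w_ix_i-\sum_r c_r\max_{i\in N(r)}x_i=\sum_h\pi(L_h).$$

Since $|S|=\sum_h|L_h|$, some $L_h$ has the required rate. □

In particular, $\tau\le\alpha$, and no seed set in a lift of $H$ has rate above $\alpha$.

**Property 3.2.** *Every connected seed set $S$ has an unfolding $T$ whose cluster nodes are one copy of each node of $S$, with $\pi(S)-W\mathrm{cyc}(S)\le\pi(T)\le\pi(S)$. If all $c_r=1$, then every unfolding $T$ satisfies $\pi(T)=\sum_{j}(w_j-\deg j+1)-1$, where $j$ ranges over its cluster nodes.*

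*Proof.* Take a spanning tree of $G[S\cup N(S)]$. For each of the $\mathrm{cyc}(S)$ omitted edges $(i,r)$, attach a new leaf copy of $r$ to $i$. For the second claim, $T$ has $\sum_j\deg j$ edges, and therefore $\sum_j\deg j+1-|T|$ rejecting nodes. □

The next theorem runs a tree DP in the style of IHF on all unfoldings at once.

**Theorem 3.3.** *Given any instance, a highest-rate unfolding of size at most $b$ can be found in time polynomial in $b$ and the instance size. The value $\tau$ is the optimum of a polynomial-size linear program.*

*Proof.* For $r\in N(i)$, consider unfoldings of size $j$ rooted at a copy of $r$ whose only neighbor is a copy of $i$. Let $\mathrm{val}(i,r,j)$ be their best payoff when the root is not charged. Let $\mathrm{val}(i,\bot,j)$ be the best payoff of an unfolding of size $j$ rooted at a copy of $i$. For $a\in N(i)\cup\{\bot\}$, put $\mathrm{val}(i,a,0)=0$ and

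$$\mathrm{Ch}(i,a)=\{(i',r'):r'\in N(i)\setminus\{a\},\ i'\in N(r')\setminus\{i\}\}.$$

For $j\ge1$,

$$\mathrm{val}(i,a,j)=w_i-c(N(i)\setminus\{a\})+\max\sum_{(i',r')\in \mathrm{Ch}(i,a)}\mathrm{val}(i',r',j_{i'r'}).$$

The maximum is over nonnegative integers summing to $j-1$, and is $-\infty$ if there is no such allocation. We merge one child at a time, as in tree knapsack [8]. This takes $O(|E|b^2)$ operations per entry, with no restriction on degrees.

For the second claim, minimize $\lambda$ subject to $m_{i,r}\ge0$, $m_{i,\bot}=0$, and

$$m_{i,a}\ge w_i-\lambda-c(N(i)\setminus\{a\})+\sum_{(i',r')\in\mathrm{Ch}(i,a)}m_{i',r'}\qquad\text{for all }i,a.$$

For any feasible point, induction on $j$ gives $\mathrm{val}(i,a,j)-\lambda j\le m_{i,a}$. Taking $a=\bot$ shows that $\tau\le\lambda$.

Conversely, set $\lambda=\tau$ and $m_{i,a}=\sup_{j\ge0}(\mathrm{val}(i,a,j)-\tau j)$. This is $0$ for $a=\bot$ and lies in $[0,c_r]$ for $a=r$. The recurrence shows that the point is feasible. □

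### 3.2 General Instances: Unfolding Greedy

An unfolding may contain many copies of one cluster, so it need not be a seed set. Property 3.1 lets us use it as a lookahead nonetheless.

**Unfolding Greedy.** The algorithm has a constant parameter $\ell\ge1$. Start with $X=\emptyset$ and repeat the following until $|X|=k$. In round $t$, let $b_t=k-|X|$, and let $G_t$ be $G$ with $X\cup N(X)$ deleted.

1. Among the unfoldings of $G_t$ of size at most $b_t$ and the seed sets of $G_t$ of size at most $\min(\ell,b_t)$, find one of highest rate. Let $Z_t$ be the set of clusters of $G_t$ that it uses.
2. Find a subset $Y_t\subseteq Z_t$ of highest rate in $G_t$, and add it to $X$.

Step 2 is a densest-subgraph computation (cf. [6]). Write $\pi_t$ for payoffs after the deletions. Starting from $Y=Z_t$, maximize $\pi_t(Y')-\mathrm{rate}(Y)|Y'|$ over $Y'\subseteq Y$ by AAK's minimum cut. If the maximum is positive, replace $Y$ by the maximizer and repeat. Each repetition shrinks $Y$. By supermodularity of $\pi_t$, the maximizer contains every subset of $Y$ of highest rate: a part left out would have marginal rate above $\mathrm{rate}(Y)$. The procedure thus ends with a highest-rate subset of $Z_t$, and the whole algorithm runs in polynomial time.

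We compare the output with the *forest payoff* $\psi(S)$. This is the best total payoff of a family of unfoldings whose cluster nodes are, together, one copy of each node of $S$. In a cluster graph, it equals $w(S)$, minus the weighted degrees in $S$, plus the weight of a maximum spanning forest on $S$. In particular, $\psi(S)=\pi(S)$ if $S$ induces a forest.

More generally, partition $S$, credit each part of size at most $\ell$ with its true payoff, and credit each larger part with its forest payoff. Let $\psi_\ell(S)\ge\psi(S)$ be the best total over all partitions.

**Theorem 3.4.** *On any instance $G$ with $1\le k\le|V_C|$, Unfolding Greedy returns a set $X$ of $k$ seeds with the following guarantees, where $\mathrm{err}=W(2\ln k+\ell+1)$.*

*(a) $\pi(X)\ge\psi_\ell(S)-\mathrm{err}$ for every set $S$ of $k$ seeds.*

*(b) $\pi(X)\ge\tau(H)k-\mathrm{err}$ whenever $G$ is a $q$-lift of $H$ with $k\le q$. The algorithm need not know $H$.*

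*Proof.* We use dual fitting, in the spirit of the greedy set cover analysis [4]. Let $\lambda_t$ be the rate of $Y_t$ in $G_t$, so that $\pi(X)=\sum_t\lambda_t|Y_t|$. By Property 3.1, every candidate in Step 1 has rate at most $\lambda_t$. Put

$$\mu_t=\lambda_t+2W/b_t+W\cdot\mathbf 1[b_t<\ell].$$

A *test set* is either a set of cluster nodes in an unfolding $F$ of $G$, or a set of at most $\ell$ cluster nodes in $F=G$. Let $F_t$ be the part of $F$ lying over $G_t$. We use $\pi_t$ for payoffs in $F_t$ too.

*Step 1: every test set $S$ contained in $F_t$ satisfies $\pi_t(S)\le\mu_t|S|$.*

Suppose first that $F=G$. If $b_t\ge\ell$, then $S$ is a candidate. Otherwise,

$$\pi_t(S)\le\sum_{i\in S}\big(\pi_t(\{i\})+W\big)\le(\lambda_t+W)|S|.$$

Now let $F$ be an unfolding. We prove $\pi_t(S)\le(\lambda_t+2W/b_t)|S|$ by induction on $|S|$, and we may assume that $S$ is connected in $F_t$. If $|S|\le b_t$, then $S$ with its boundary is a candidate.

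Otherwise, root the tree $F_t[S\cup N(S)]$, and take a deepest node $v$ whose subtree has more than $b_t$ cluster nodes. Its child subtrees have at most $b_t$ cluster nodes each and at least $b_t$ in total. Hence some union of them has a cluster set $Q$ with $b_t/2\le|Q|\le b_t$.

The common neighbors of $Q$ and $S\setminus Q$ lie in $\{v\}$ if $v$ is rejecting, and in $N(v)$ otherwise. Their weight is at most $W\le2W|Q|/b_t$. Thus

$$\pi_t(S)\le\lambda_t|Q|+2W|Q|/b_t+\pi_t(S\setminus Q),$$

which completes the induction.

*Step 2: prices.* Let round $s$ minimize $\mu_t$, and put $\mu=\mu_s$. Set $z_i=\mu_t-\mu\ge0$ for $i\in Y_t$, and $z_i=0$ for $i\notin X$. We claim that every test set satisfies

$$\pi(S)\le\sum_{j\in S}(\mu+z_{p(j)}).\tag{1}$$

For $t<s$, let $S_t$ consist of the nodes of $S$ lying over $Y_t$, and let $S_s$ be the rest of $S$. For $t<s$, the neighbors of $S_t$ in $F_t$ are deleted in round $t$. The neighborhoods of the sets $S_t$ in their respective graphs $F_t$ are therefore disjoint, and $\pi(S)\le\sum_{t\le s}\pi_t(S_t)$.

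No subset of $Y_t$ has rate above $\lambda_t$ in $G_t$. So for $t<s$, Property 3.1 gives $\pi_t(S_t)\le\lambda_t|S_t|\le\mu_t|S_t|$. Step 1 gives $\pi_s(S_s)\le\mu|S_s|$, and (1) follows.

Next, $\sum_t|Y_t|/b_t\le1+\ln k$, and fewer than $\ell$ seeds are chosen in rounds with $b_t<\ell$. Hence

$$k\mu+\sum_iz_i=\sum_t\mu_t|Y_t|\le\pi(X)+\mathrm{err}.\tag{2}$$

*Step 3: the two guarantees.* For (a), add (1) over the small parts and the unfoldings that define $\psi_\ell(S)$, and apply (2).

For (b), let $T$ be an unfolding of $H$. Map one node of $T$ to a uniformly random node of the corresponding fiber of $G$. Following the matchings extends this uniquely to a map $p$ that makes $T$ an unfolding of $G$. Each $p(j)$ is uniform in its fiber, so

$$\mathbb E\,z_{p(j)}\le\frac1q\sum_iz_i\le\frac1k\sum_iz_i.$$

Taking expectations in (1) gives $k\,\pi(T)/|T|\le k\mu+\sum_iz_i$. Apply (2) and take the supremum over $T$. □

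### 3.3 Lifts of Any Template: Hardness

We now show that the coefficient $\tau$ is the limit for every template, even when the lift is promised to contain an almost ideal solution.

**Theorem 3.5.** *For every template $H$ and $\varepsilon>0$, there is $\eta>0$ with the following property. For each fixed $\delta\le2\eta$, a randomized polynomial-time reduction maps an instance $\Gamma$ of $\mathrm{SSE}(\eta,\delta)$ to a $q$-lift $G$ of $H$ and a budget $k\le q$, with $k=\Theta(q)$, such that:*

- *In the Yes case, some set of $k$ seeds has payoff at least $(\alpha-\varepsilon)k$.*
- *In the No case, with probability $1-o(1)$, every set $S$ of at most $k$ seeds has $\pi(S)\le\tau|S|+\varepsilon k$.*

**The Construction.** Put $M=Dn$, $q=nM$, and $\sigma=\delta q$. Split the fiber of each node $a$ of $H$ into *clouds* $(a,u)$ of $M$ nodes, one for each node $u$ of $\Gamma$.

For each edge $ab$ of $H$ and each ordered pair $(u,v)$, create $MP_{uv}$ *wires* between the clouds $(a,u)$ and $(b,v)$. Since $P$ is symmetric and stochastic, each cloud over $a$ or $b$ receives exactly $M$ ends of $ab$-wires. Attach these ends to the nodes of the cloud by a uniformly random bijection. All the bijections are independent. The wires are the edges of a $q$-lift $G$.

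The No case rests on the following lemma. It is essential that $\eta$ does not depend on $\delta$.

**Lemma 3.6.** *For every $H$, integer $C\ge1$, and $\gamma\in(0,1)$, the following holds for all sufficiently small $\eta>0$ and every fixed $\delta$. If $\Gamma$ is a No instance, then with probability $1-o(1)$, every set $U$ of fewer than $C\sigma$ nodes of $G$ induces a graph of cycle rank at most $3\gamma\sigma$.*

*Proof.* Let $g$ be the maximum degree of $H$, and let $m$ be its number of edges.

*Step 1: a bilinear bound.* If $f,f':V(\Gamma)\to[0,1]$ each have sum at most $C\delta n$, then

$$f^\top Pf'\le36C^2\eta\delta n.\tag{3}$$

By bilinearity, it suffices to consider indicators of sets of size at most $C\delta n$. Split the union of the two sets into at most $6C$ parts of size at most $\lfloor\delta n/2\rfloor$, which is possible when $\delta n\ge2$. Any two parts fit inside a set of size $\delta n$. Each ordered pair of parts thus contributes at most $\eta\delta n$.

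*Step 2: explorations.* An *exploration* is specified by a starting set $R$ and a string of $gC\sigma$ bits. Initially the nodes of $R$ are *marked*.

Using a fixed priority order, we process pairs consisting of a marked node $x$ and an edge of $H$ at the image of $x$. Each pair is processed once. If the corresponding edge of $G$ at $x$ is still unrevealed, we read a bit. If the bit is 1, we take a *step*: we reveal the wire and its other endpoint, and mark that endpoint. The step is *closing* if the endpoint was already marked. We stop when no pairs remain or when $C\sigma$ nodes are marked.

Consider any collection of components of $G[U]$, where $|U|<C\sigma$. Let $R$ contain one node from each of them. Some bit string reveals exactly the edges of these components, and its number of closing steps equals their total cycle rank.

*Step 3: a fixed exploration has few closing steps.* Fix $R$ and the bits. Let $f_a(u)$ be the fraction of cloud $(a,u)$ that is marked at the end. Each $f_a$ has sum at most $C\sigma/M=C\delta n$. Put $\kappa=\gamma/(2gC)$.

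A step from cloud $(a,u)$ along $ab$ is *late* if fewer than $\kappa M$ of that cloud's $ab$-wires are unrevealed. Otherwise it is *early*. A cloud makes at most $g\kappa M$ late steps, and it makes none unless at least half of its nodes are marked. At most $2C\sigma/M$ clouds are half marked. So there are at most $2gC\kappa\sigma=\gamma\sigma$ late steps.

Now condition on the history before an early step. The wire is uniform among the unrevealed $ab$-wires of $(a,u)$, so it leads to $(b,v)$ with probability at most $P_{uv}/\kappa$. Its endpoint is then uniform among the nodes of $(b,v)$ whose $ab$-edge is unrevealed. All other nodes of that cloud are marked. The probability of hitting a marked node is therefore at most the currently marked fraction of the cloud, which is at most $f_b(v)$.

Let $\theta_t$ be the conditional probability that step $t$ is early and closing. At most $Mf_a(u)$ steps leave $(a,u)$ along $ab$. Summing over both orientations of each edge of $H$ and using (3), every outcome satisfies

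$$\sum_t\theta_t\le\frac M\kappa\sum_{(a,b)}f_a^\top Pf_b\le\Lambda\sigma,\qquad\text{where }\Lambda=\frac{72mC^2\eta}{\kappa}.$$

Let $J$ count the early closing steps. Define $\xi$ by $\xi^\gamma=2^{gC+4}$, and take $\eta$ small enough that $\xi\Lambda\le1$. This choice depends only on $H$, $C$, and $\gamma$.

Since $1+(\xi-1)\theta_t\le e^{\xi\theta_t}$, the running value of $\xi^{J}\exp(-\xi\sum_t\theta_t)$ is a supermartingale. Hence $\mathbb E\,\xi^J\le e^{\sigma}$, and

$$\Pr[J\ge\gamma\sigma]\le e^\sigma2^{-(gC+4)\sigma}\le2^{-(gC+2)\sigma}.$$

*Step 4: large components.* The graph $G$ has $|V(H)|\sigma/\delta$ nodes. For a large enough constant $L$, which may depend on $\delta$, the number of starting sets of size at most $C\sigma/L$ is at most

$$\left(\frac{e|V(H)|L}{C\delta}\right)^{C\sigma/L}\le2^\sigma.$$

There are $2^{gC\sigma}$ bit strings. With probability at least $1-2^{-\sigma}$, all of these explorations therefore have at most $2\gamma\sigma$ closing steps.

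Any $G[U]$ has at most $C\sigma/L$ components with at least $L$ nodes. By Step 2, their total cycle rank is at most $2\gamma\sigma$.

*Step 5: small components.* Fix a node $x$, and reveal by breadth-first search all edges at nodes within distance $L$ of $x$. This takes $O(1)$ steps. As in Step 3, each step is closing with probability $O(1/M)$. So the expected number of nodes on cycles shorter than $L$ is $O(q/M)=o(\sigma)$.

By Markov's inequality, there are at most $\gamma\sigma/(gL)$ such nodes with probability $1-o(1)$. A component with fewer than $L$ nodes has cycle rank at most $gL$, and has cycle rank zero unless it contains such a node. Small components thus contribute at most $\gamma\sigma$. □

*Proof. (Thm 3.5)* Let $Z$ be a seed set of rate $\alpha$ in $H$, and put $k=|Z|\sigma$. Apply Lemma 3.6 with $C=(g+1)|Z|+1$ and $\gamma=\min(1/2,\varepsilon/(3W))$. Choose $\eta$ so that also $\eta W\le\varepsilon$ and $2\eta|Z|\le1$. Then $k\le q$.

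In the Yes case, let $A$ be the promised set, and let $S$ be the union of the clouds $(i,u)$ with $i\in Z$ and $u\in A$. Then $|S|=k$. For each $r\in N(Z)$, the clouds $(r,v)$ with $v\in A$ hold $\sigma$ nodes. For each edge $ir$ with $i\in Z$, at most $\eta\sigma$ wires lead from $S$ to other clouds. Therefore

$$\pi(S)\ge\sigma\pi(Z)-\eta\sigma|Z|W\ge(\alpha-\varepsilon)k.$$

In the No case, let $|S|\le k$. Then $|S\cup N(S)|<C\sigma$, so the lemma gives $\mathrm{cyc}(S)\le3\gamma\sigma$. Unfold each component of $S$ by Property 3.2. An unfolding of $G$ is also an unfolding of $H$, and so it has rate at most $\tau$. Hence

$$\pi(S)\le\tau|S|+3\gamma\sigma W\le\tau|S|+\varepsilon k.\qquad\square$$

*Proof. (Thm 3.2)* The optimum is at most $\alpha k$. By Theorem 3.4(b), the better of Unfolding Greedy and the empty set earns $\tau^+k-O(\log k)$. This suffices when $k$ exceeds a constant, and exhaustive search handles smaller $k$.

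For hardness, apply Theorem 3.5 with an $\varepsilon'$ satisfying $(\tau^+/\alpha+\varepsilon)(\alpha-\varepsilon')>\tau^++\varepsilon'$. The payoff returned by a $(\tau^+/\alpha+\varepsilon)$-approximation would separate the two cases. □

**Related Graph Theory Problems.** The contrast between finite covers and computation trees is familiar in coding theory. There, finite covers describe linear programming decoding [16], and computation trees describe message passing [17]. Ruozzi [14] used level sets on covers to study log-supermodular models. Nagano et al. [12] solve size-constrained submodular minimization exactly at certain instance-dependent sizes. In contrast, Theorem 3.4 handles a prescribed budget, because the size of an unfolding can be controlled.

## 4 CONSEQUENCES

We now examine how network structure affects the threshold and the ILP.

### 4.1 Effects of Cycles

**Theorem 4.1.** *A template satisfies $\tau=\alpha$ if and only if some connected seed set $Z$ of rate $\alpha$ has $\mathrm{cyc}(Z)\le1$.*

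*Proof.* Suppose that $Z$ exists. If $\mathrm{cyc}(Z)=0$, then $H[Z\cup N(Z)]$ is an unfolding. If $\mathrm{cyc}(Z)=1$, take $j$ copies of this graph and shift one cycle edge cyclically among the copies. The result lies over $H$, is connected, and has rate $\alpha$ and cycle rank one. Property 3.2 gives $\tau\ge\alpha-W/j$ for every $j$.

Conversely, suppose that $\tau=\alpha$. For an unfolding $T$, let $x_a$ count the copies of node $a$. Put $x^*=\max_{i\in V_C}x_i\ge|T|/|V_C|$ and $L_h=\{i\in V_C:x_i\ge h\}$. Then

$$\alpha|T|-\pi(T)=\sum_{h=1}^{x^*}\big(\alpha|L_h|-\pi(L_h)\big)+\sum_rc_r\Big(x_r-\max_{i\in N(r)}x_i\Big).$$

All terms on the right are nonnegative. Since the weights are integers, each nonzero term of the first sum is at least $1/|V_C|$.

Fix $0<\beta<1/(|V(H)|+|E(H)|)$. As $\tau=\alpha$, we can choose $T$ so that the left side is at most $\beta x^*/|V_C|$. Then some $L_h$ with $h\ge(1-\beta)x^*$ has rate $\alpha$, and every $x_r$ is at most $(1+\beta)x^*$.

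Any component $Z$ of $L_h$ also has rate $\alpha$. Let $H[Z\cup N(Z)]$ have $e_Z$ edges and $v_Z$ nodes. Its preimage in $T$ is a forest with at least $(1-\beta)x^*e_Z$ edges and at most $(1+\beta)x^*v_Z$ nodes. Thus $e_Z-v_Z\le\beta(e_Z+v_Z)<1$, which means $\mathrm{cyc}(Z)\le1$. □

In the setting of Theorem 3.2, and under Hypothesis 3.1, an approximation scheme therefore exists exactly when the best rate can be attained with at most one cycle.

### 4.2 Effects of Degree Bounds

Our results also give thresholds for classes with no promise about lifts or budgets. A *$(d,\Delta)$-instance* has all $c_r=1$, rejecting nodes of degree at most $d$, and cluster nodes of degree at most $\Delta$. IHF's cost problem is to minimize $|N(S)|$ subject to $|S|=k$. We call a ratio the *threshold* if every strictly worse ratio is attainable in polynomial time and no strictly better one is.

**Theorem 4.2.** *Assume Hypothesis 3.1, and fix $d,\Delta\ge2$, not both 2. On $(d,\Delta)$-instances:*

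*(a) The threshold for cost is $\rho=d(1-1/\Delta)$. For $d=2$, hardness holds on simple $\Delta$-regular cluster graphs.*

*(b) If every cluster has weight at least a fixed integer $w\ge\Delta-1$, the threshold for payoff is $\rho'=\dfrac{w-\Delta+1}{w-\Delta/d}$.*

*The algorithms do not need the hypothesis.*

*Proof.* For hardness, take a template whose degrees are exactly $d$ and $\Delta$ and whose clusters all have weight $w$. For $d=2$, use the cluster graph $K_{\Delta+1}$, whose lifts are simple. Then $\alpha=w-\Delta/d$. Unfoldings can be arbitrarily large, so Property 3.2 gives $\tau=w-\Delta+1$. Hardness in (b) follows from Theorem 3.2. Hardness in (a) follows from Theorem 3.5 with $w=0$.

For the algorithm in (a), set all cluster weights to zero and select isolated clusters first. On what remains, the optimal cost satisfies $\mathrm{OPT}\ge k/d$. By Property 3.2, a component $K$ of an optimal solution has an unfolding of cost

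$$\sum_{i\in K}(\deg i-1)+1\le\Big(1-\frac1\Delta\Big)\sum_{i\in K}\deg i+1\le\rho|N(K)|+1.$$

At most $k/\ell$ components have more than $\ell$ seeds, and the others are credited exactly. By Theorem 3.4(a), our cost is at most

$$\rho\,\mathrm{OPT}+k/\ell+\Delta(2\ln k+\ell+1).$$

Take $\ell$ large, and use exhaustive search for bounded $k$.

For (b), the case $w=\Delta-1$ needs no algorithm, so let $w\ge\Delta$. Let $S$ be an inclusion-minimal optimal solution. Each component $K$ has $\pi(K)\ge1$ by minimality, and $\pi(K)\ge|K|-1$ by Property 3.2. Hence $\pi(S)\ge|S|/2$. Moreover,

$$w_i-\deg i+1\ge\rho'\big(w_i-(\deg i)/d\big),$$

because the difference of the two sides increases with $w_i$, decreases with $\deg i$, and vanishes at $(w,\Delta)$.

Since $\pi(K)\le\sum_{i\in K}(w_i-(\deg i)/d)$, we obtain $\psi(K)\ge\rho'\pi(K)-1$. Thus $\psi_\ell(S)\ge(\rho'-2/\ell)\pi(S)$. Run Unfolding Greedy with every budget up to $k$, also try all feasible sets of bounded size, and return the best. The error at budget $|S|$ is $O(\log|S|)$, which is negligible against $\pi(S)\ge|S|/2$ once $|S|$ is large. □

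### 4.3 Effects on the ILP

IHF's ILP maximizes $\sum_iw_ix_i-\sum_rc_ry_r$ subject to $\sum_ix_i\le k$, $x_i\le y_r$ for each edge $ir$, and $x_i\in\{0,1\}$. Its relaxation allows $x_i\in[0,1]$. The next theorem uses no complexity assumption.

**Theorem 4.3.** *Consider $q$-lifts of a template with $\alpha>0$, and budgets $k\le q$.*

*(a) The relaxation has value $\alpha k$. If $\tau=\alpha$, this exceeds the optimum by at most $2W(1+\ln k)$.*

*(b) If $\tau<\alpha$ and $0<\varepsilon<\alpha-\tau^+$, there are arbitrarily large lifts with $k=\Theta(q)$ and optimum at most $(\tau^++\varepsilon)k$. On these lifts, branch-and-bound that branches on single variables $x_i$ and prunes by the relaxation needs $2^{\Omega(k)}$ leaves.*

*(c) For arbitrarily large $k$, there is a tree template with $W=6$ and $\tau=\alpha=1$ whose lifts have optimum at most $k-0.1\log_2k$. Thus the logarithm in (a) and in Theorem 3.4(b) is necessary for a bound that is uniform over templates.*

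*Proof.* (a) A feasible point has value at most $\int_0^1\pi(\{i:x_i>t\})\,dt\le\alpha k$. For equality, let $Z$ have rate $\alpha$ in the template. Assign $k/(q|Z|)$ to all variables over $Z\cup N(Z)$, and zero to the rest. The second claim is Theorem 3.4(b) with $\ell=1$.

(b) For $\delta\le\eta$, the complete graph is a No instance. Applying Theorem 3.5 to it gives the lifts.

Suppose that $j\le k$ variables have been fixed. Take the fractional solution from (a) for budget $k-j$, overwrite the fixed variables, and set $y_r=\max_{i\in N(r)}x_i$. This point is feasible and has value at least

$$\alpha k-j\big(\alpha+\max_i|w_i|+W\big).$$

For $j$ up to a constant fraction of $k$, this exceeds the integer optimum. No node at such a depth can be pruned.

(c) We use the folklore fact that complete trees have no small cuts at certain sizes. Let the cluster graph be the complete binary tree with $t=10s$ levels, edge weights 2, and $w_i=\deg i+1$. Its lifts are disjoint copies of it. In any lift, $\pi(S)=|S|-\mathrm{cut}(S)$, where $\mathrm{cut}(S)$ counts the edges leaving $S$. Hence $\tau=\alpha=1$.

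Modulo $2^t-1$, the size $|S|$ is a signed sum of subtree sizes, one for each cut edge. There are at most $t$ subtree sizes. Sets with $\mathrm{cut}(S)\le s$ therefore realize at most

$$\binom{2t+s}{s}\le(21e)^s<1.5^t$$

residues. For large $t$, we have $(s+1)1.5^t<2^t-1$. So there is $k\in[1,2^t-1]$ such that no such set has size in $[k-s,k]$. The empty set forces $k>s$. Every set of at most $k$ seeds now has payoff at most $k-s\le k-0.1\log_2k$. □

## 5 CONCLUSION

On the $q$-lifts of a fixed template with $k\le q$, two tools from IHF mark the two ends of the problem. The relaxation of their ILP bounds the payoff from above. A tree DP, run on unfoldings inside a greedy algorithm, bounds it from below. Under Hypothesis 3.1, no efficient algorithm can improve on the ratio between these bounds by a constant, whatever the template.

Three questions remain open. First, our hard instances have a small constant value of $k/q$, and we do not know the threshold when $k/q$ is fixed in advance. Second, lifts need not preserve short cycles, so guaranteed clustering, as in Watts–Strogatz networks, may permit better ratios. Third, we do not know whether the additive error in Theorem 3.4(a) can be removed.
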